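\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Ot}{\tilde O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{Unicast Capacity of Linear Deterministic Relay Networks of Any Topology, in Near-Linear Time for Bounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear deterministic model of Avestimehr, Diggavi and Tse, the unicast capacity $C$ of a wireless relay network is the least rank of a source-destination cut. For layered networks, Shi and Ramamoorthy compute it in time $O(|\mathcal V_x|C^4+d|\mathcal V_x|C^3)$, where $\mathcal V_x$ is the set of transmitting signal levels and $d$ is their largest degree. We give an algorithm for networks of any topology, cycles included, over any finite field. For a network with $n$ signal levels and $m$ edges, it finds $C$, a minimum cut and a time-invariant forwarding scheme of rate $C$ in deterministic time $\Ot(mC^2+nC^3)$. A Las Vegas version takes expected time $\Ot(mC+nC^3)$. Up to logarithmic factors, the deterministic bound never exceeds that of Shi and Ramamoorthy, and it is smaller by a factor $C$ when $n=O(|\mathcal V_x|)$. For bounded $C$ it is near-linear, whereas the published bounds we know for networks with cycles are at least quadratic in $n$. Matroid intersection remains faster when $C$ is close to $n$.
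\end{abstract}

\section{Introduction}

A wireless signal is heard by several receivers, and a receiver hears the sum of several signals. The linear deterministic model of Avestimehr, Diggavi and Tse \cite{adt} keeps these two effects and removes the noise. Each signal is split into levels, the levels below the noise floor are discarded, and symbols arriving at the same level are added in a finite field. The unicast capacity $C$ is then the least rank of the transfer matrix of a cut. There are exponentially many cuts, so this formula is not yet an efficient algorithm. Below, $n$ is the number of signal levels in the network and $m$ is the number of edges between them.

Most algorithms for the problem assume that the network is layered. Amaudruz and Fragouli \cite{af} gave the first polynomial one, by augmenting linearly independent paths; see also \cite{ef}. Yazdi and Savari \cite{ys} gave another, based on a transversal theorem for block matrices. Shi and Ramamoorthy \cite{sr} lowered the cost of path augmentation to $O(|\mathcal V_x|C^4+d|\mathcal V_x|C^3)$; see also \cite{sr2}. Goemans, Iwata and Zenklusen \cite{giz} used matroid methods to obtain $O(Lh^3\log h)$ for $L$ layers of $h$ levels each.

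Networks in which two relays hear each other have cycles, and for these the known methods are slower. Unfolding over time produces a layered network, but it multiplies both the size and the capacity by about the number of time steps. Parvaresh and Etkin \cite{pe} use general submodular minimization. Kim, Erez, Yeh and M\'edard \cite{keym} express the minimum cut by a transfer matrix, which in the cyclic case involves a linear system as large as the network. The formulation as linear matroid intersection also applies without layers, with matroids of size and rank $O(n)$. It gives randomized time $O(n^\omega)$ \cite{harvey}, where $\omega$ is the matrix multiplication exponent. It gives deterministic time $O(n^{5/2+\varepsilon})$ by Hamada's improvement \cite{hamada} of \cite{gx}, using recently announced matrix multiplication bounds. All these bounds are at least quadratic in $n$, even for sparse networks of constant capacity.

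We solve the problem for every topology in deterministic time $\Ot(mC^2+nC^3)$, and in Las Vegas expected time $\Ot(mC+nC^3)$. The obstacle is that, without layers, the matrix of the current flow can have order $\Theta(n)$ and a dense inverse. We never form this inverse. We keep the nodes of the flow in an order in which every initial segment is a cut of small rank. The two main steps are a rule that restores this order after an augmentation (Lemma~\ref{lem:sweep}) and a search that visits each position of the order at most $C$ times (Lemma~\ref{lem:absorb}).

Several ingredients are borrowed. The search is a form of the augmenting path method for matroids, close to Geelen's blocking sequences, which Oum \cite{oum} used to minimize cut-rank. The fact that the essential elements of a linkage can be ordered along nested minimum cuts is known in matroid theory; see \cite[Theorem 3.4]{hz}. Replacing a relay by a sparse switching network follows \cite{cll}. Our data structure combines sparsification trees \cite{egin} with binary search for exchanges as in \cite{clssw}. Its randomized version uses Freivalds' fingerprints, as Terao \cite{terao} does for computing spans.

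Section~\ref{sec:not} fixes the model. Section~\ref{sec:alg} describes the algorithm and its implementation. Section~\ref{sec:an} proves the running time and the correctness, and Section~\ref{sec:con} concludes.

\section{Notations and Definitions}\label{sec:not}

A network consists of \emph{super nodes}: a source $S$, a destination $D$ and relays. Super node $N$ has a set $\mathcal X_N$ of \emph{transmitting nodes} and a set $\mathcal Y_N$ of \emph{receiving nodes}, which are its signal levels. The unions of these sets are $\mathcal V_x$ and $\mathcal V_y$, and $n=|\mathcal V_x|+|\mathcal V_y|$. Each of the $m$ edges goes from a transmitting node to a receiving node and carries a nonzero coefficient from a finite field $\mathbb F$. The coefficients form a $\mathcal V_x\times\mathcal V_y$ matrix $T$. In each time slot, the row vector of received symbols is the row vector of transmitted symbols times $T$. Relays are full-duplex and may use what they received in earlier slots. The topology is arbitrary.

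A \emph{cut} is a set $\Omega$ of super nodes with $S\in\Omega$ and $D\notin\Omega$. Its value is the rank of the submatrix of $T$ on the transmitting nodes inside $\Omega$ and the receiving nodes outside $\Omega$. The capacity $C$, in symbols per slot, is the least value of a cut \cite{adt}. The sets $\mathcal Y_S$ and $\mathcal X_D$ and the isolated nodes affect no cut, so we discard them.

\begin{definition}
A \emph{flow} of value $k$ consists of sets $X\subseteq\mathcal V_x$ and $Y\subseteq\mathcal V_y$ such that $T[X,Y]$ is nonsingular, $|X\cap\mathcal X_S|=|Y\cap\mathcal Y_D|=k$, and $|X\cap\mathcal X_N|=|Y\cap\mathcal Y_N|$ for every relay $N$.
\end{definition}

Field operations and operations on $O(\log n)$-bit words have unit cost. The notation $\Ot$ hides powers of $\log n$, and in running times $C$ stands for $\max(C,1)$. Matrices are stored as sorted adjacency lists, so an entry is read in time $O(\log n)$. We write $P+v$ and $P-v$ for adding and removing one element.

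\section{The Algorithm}\label{sec:alg}

\subsection{Algorithm Outline}

We first expand the relays, so that the whole network is described by one sparse matrix. The algorithm then works in iterations. An iteration starts from an ordered flow of value $k$, called a $k$-chain. A \emph{search} finds either a cut of value $k$, which ends the algorithm, or a sequence of new nodes. In the second case we merge the new nodes with the old ones in a new order. A single \emph{sweep} through this order drops some old nodes and leaves a $(k+1)$-chain.

\subsection{Preliminaries}

The first lemma explains why flows are the right objects when there are cycles.

\begin{lemma}\label{lem:flow}
Let $(X,Y)$ be a flow of value $k$. Then $k\le C$. Let each relay pair its nodes in $Y$ with its nodes in $X$ arbitrarily and forward each symbol in the next slot, and let the transmitting nodes outside $X$ be silent. This scheme has rate $k$ and decoding delay at most $|X|-k$. In a layered network the flow yields $k$ linearly independent paths, in the sense of \cite{sr}, in time $O(mk)$.
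\end{lemma}
\begin{IEEEproof}
Fix a cut $\Omega$. The rows of $T[X,Y]$ inside $\Omega$ are independent, and they outnumber the columns inside $\Omega$ by $k$. Deleting those columns leaves rank at least $k$. Hence $k\le C$.

Write $T[X,Y]$ in blocks $T_{ij}$, where index $0$ denotes the source rows or the destination columns, and index $1$ denotes the $r=|X|-k$ pairs at the relays. With $z$ as the delay variable, the transfer matrix is $\Phi(z)=T_{00}+zT_{01}(\mathrm{Id}-zT_{11})^{-1}T_{10}$. By the Schur complement formula,
\[
\det(zT_{11}-\mathrm{Id})\,\det\Phi(z)=
\det\begin{pmatrix}T_{00}&T_{01}\\ zT_{10}&zT_{11}-\mathrm{Id}\end{pmatrix}.
\]
The right side has coefficient $\det T[X,Y]\ne0$ at $z^r$. The first factor on the left has a nonzero constant term. So $\det\Phi$ has a nonzero term of degree at most $r$, and $z^r\Phi^{-1}$ is a matrix of power series. It is a causal decoder with delay $r$.

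In a layered network, $T[X,Y]$ is block diagonal with one nonsingular $k\times k$ block between consecutive layers. Each block has a perfect matching, found by $k$ augmentations. These matchings and the pairings at the relays form the paths.
\end{IEEEproof}

For a power of two $q\ge2$, the Bene\v s network \cite{benes} is an explicit acyclic graph with $q$ inputs, $q$ outputs and $O(q\log q)$ edges. Any set of its inputs can be joined to any equally large set of outputs by node-disjoint paths. For each relay $N$, take the smallest such graph with $q\ge\max(|\mathcal X_N|,|\mathcal Y_N|)$. Identify $\mathcal Y_N$ with some inputs and $\mathcal X_N$ with some outputs, subdivide every edge, and give all the new edges coefficient $1$.

Put $S_0=\mathcal X_S$ and $D_0=\mathcal Y_D$, and let $V$ be the set of all other nodes, old and new. Let $A$ be the matrix of edge coefficients, with rows $S_0\cup V$ and columns $V\cup D_0$. Then $|V|=O(n\log n)$, and $A$ has $m+O(n\log n)$ nonzero entries. The matrix $A$ is block diagonal. One block is $T$, and each relay $N$ has a block $A_N$. The rows of $A_N$ are $\mathcal Y_N$ and the new nodes of $N$, and its columns are $\mathcal X_N$ and the same new nodes.

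A \emph{pair} $(P,Q)$ consists of two disjoint subsets of $V$, called its rows and its columns. Define
\begin{gather*}
f(P,Q)=\rank A[S_0\cup P,\;Q\cup D_0],\\
(P,Q)\vee(P',Q')=(P\cup P',Q\cap Q'),\qquad
(P,Q)\wedge(P',Q')=(P\cap P',Q\cup Q').
\end{gather*}
The last two pairs are the \emph{join} and the \emph{meet}. Adding a row or a column raises $f$ by $0$ or $1$. The standard inequality for ranks of submatrices \cite{schrijver} says that for all pairs $\sigma,\tau$,
\begin{equation}\label{eq:sub}
f(\sigma\vee\tau)+f(\sigma\wedge\tau)\le f(\sigma)+f(\tau).
\end{equation}

\begin{lemma}\label{lem:cut}
From a partition $(P,Q)$ of $V$ one obtains in linear time a cut of value at most $f(P,Q)$.
\end{lemma}
\begin{IEEEproof}
Let $\mu_N=\min(|\mathcal Y_N\cap P|,|\mathcal X_N\cap Q|)$. Relay $N$ contains $\mu_N$ disjoint paths from $P$ to $Q$, and hence $\mu_N$ disjoint edges from $P$ to $Q$. Because of the subdivision, the nonzero part of $A_N$ is a direct sum of single rows and single columns. Disjoint edges lie in different summands, so $A_N$ contributes at least $\mu_N$ to $f(P,Q)$.

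Put $N$ in $\Omega$ exactly when $\mu_N=|\mathcal X_N\cap Q|$. Each relay $N$ then gives the matrix of $\Omega$ only $\mu_N$ rows or columns that are missing from the $T$-block of $A[S_0\cup P,Q\cup D_0]$. So the value of $\Omega$ is at most the rank of that block plus $\sum_N\mu_N$, which is at most $f(P,Q)$.
\end{IEEEproof}

For a sequence $U=(u_1,\dots,u_p)$ of distinct nodes of $V$, put $U_{\le j}=\{u_1,\dots,u_j\}$, and define $U_{<j}$, $U_{\ge j}$ and $U_{>j}$ likewise. We also use $U$ for the underlying set.

\begin{definition}\label{def:chain}
The sequence $U$ is a \emph{$k$-chain} if
\[
f(U_{\le j},U_{>j})=k\quad(0\le j\le p),\qquad
f(U_{<j},U_{>j})=k-1\quad(1\le j\le p).
\]
\end{definition}

Fix a $k$-chain $U$. Order the columns $U\cup D_0$ as $u_1,\dots,u_p$, followed by $D_0$. Let $a_v=A[v,U\cup D_0]$, and let $e_u$ be the unit vector of column $u$. For $I\subseteq U$, let $\Sigma(I)$ be the span of the $a_v$ with $v\in S_0\cup I$, and put $\Sigma_j=\Sigma(U_{\le j})$.

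\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] $e_{u_j}\in\Sigma_{j-1}$ for all $j$, and $\dim\Sigma(I)=k+|I|$ for all $I\subseteq U$.
\item[(b)] If $I\subseteq U$ and $R\subseteq V\setminus U$, then $f(R\cup I,U\setminus I)\ge k$. Equality holds if and only if $\Sigma(I)$ contains $a_x$ for all $x\in R$ and $e_u$ for all $u\in I$.
\item[(c)] Let $X_0$ be a row basis of $A[S_0,U\cup D_0]$ and $Y_0$ a column basis of $A[S_0\cup U,D_0]$. Then $X_0\cup(U\cap\mathcal V_x)$ and $Y_0\cup(U\cap\mathcal V_y)$ form a flow of value $k$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Since $f(U_{<j},U_{\ge j})>f(U_{<j},U_{>j})$, some vector of $\Sigma_{j-1}$ is $1$ at $u_j$ and $0$ on all later columns. By induction on $j$, its earlier entries can be cleared with unit vectors of $\Sigma_{j-1}$. Thus $\Sigma_p$ contains every $e_u$, and its restriction to $D_0$ has dimension $k$. So $\dim\Sigma_p=k+p$. As $\dim\Sigma_0=k$, the $p$ vectors $a_u$ are independent modulo $\Sigma_0$.

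(b) The span of $\Sigma(I)$ and the listed vectors has dimension $|I|+f(R\cup I,U\setminus I)$. Compare this with (a).

(c) The matrix $A[S_0\cup U,U\cup D_0]$ has rank $k+p$. Restricting $S_0$ to $X_0$ and then $D_0$ to $Y_0$ preserves the rank, so $A[X_0\cup U,U\cup Y_0]$ is nonsingular. Each of its diagonal blocks is therefore square and nonsingular. For the block of relay $N$, being square means $|U\cap\mathcal Y_N|=|U\cap\mathcal X_N|$.
\end{IEEEproof}

By (a), each $b\in\Sigma_p$ is uniquely the sum of a vector of $\Sigma_0$ and a combination of the $a_u$, $u\in U$. Let $\dep(b)$ be the set of $u$ with a nonzero coefficient. Then $b\in\Sigma(I)$ if and only if $\dep(b)\subseteq I$.

Call $x\in V\setminus U$ an \emph{exit} if $a_x\notin\Sigma_p$. Equivalently, $A[x,D_0]$ is outside the row space of $A[S_0\cup U,D_0]$. For a set $R\subseteq V\setminus U$ without exits, let $\cl(R)$ be the least set $I\subseteq U$ that contains $\dep(a_x)$ for all $x\in R$ and $\dep(e_u)$ for all $u\in I$.

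A pair $(P,Q)$ \emph{covers} $U$ if $U\subseteq P\cup Q$. Then $f(P,Q)\ge k$ by Lemma~\ref{lem:chain}(b). A pair is \emph{tight} if it covers $U$ and has $f=k$.

\begin{lemma}\label{lem:tight}
Joins and meets of tight pairs are tight. No tight pair has an exit among its rows. If $R\subseteq V\setminus U$ has no exits, then $(R\cup\cl(R),U\setminus\cl(R))$ is tight, and every tight pair whose rows contain $R$ has rows containing $\cl(R)$.
\end{lemma}
\begin{IEEEproof}
The join and the meet of pairs covering $U$ cover $U$, so the first claim follows from \eqref{eq:sub}. If $(P,Q)$ is tight, so is $(P,U\setminus P)$. The other claims now follow from Lemma~\ref{lem:chain}(b).
\end{IEEEproof}

\subsection{The Search and Sweep Algorithm}

Table~\ref{tab} gives the algorithm. The search keeps a set $R$ of scanned nodes, the set $I=\cl(R)$, a queue, and a set $W$ of undiscovered nodes. Its \emph{state} is the pair $(R\cup I,(U\setminus I)\cup W)$. The operation \textsc{Prune} moves from $W$ to the queue every node $w$ with
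\begin{equation}\label{eq:prune}
f(R\cup I,(U\setminus I)+w)>k.
\end{equation}
The columns left in $W$ do not raise the rank, so the state is tight after each \textsc{Prune}.

\begin{table}[htbp]
\caption{The algorithm}\label{tab}
\hrule\smallskip\normalsize
Start with the empty sequence $U$ and $k=f(\emptyset,\emptyset)$. Repeat the following steps.
\begin{enumerate}
\item \textbf{Search.} Set $R=I=\emptyset$ and $W=V\setminus U$, empty the queue, and \textsc{Prune}. Then repeat:
\begin{enumerate}
\item If the queue is empty, stop. Output the flow of $U$ (Lemma~\ref{lem:chain}(c)) and the cut of the state (Lemma~\ref{lem:cut}).
\item Remove a node $x$ from the queue. If $x$ is an exit, go to step 2.
\item \emph{Scan} $x$: add it to $R$, set $I=\cl(R)$, and \textsc{Prune}. The nodes just discovered get $x$ as their parent.
\end{enumerate}
\item \textbf{Reorder.} Follow parents back from the exit to get $w_1,\dots,w_t$, where $w_1$ has no parent, $w_i$ is the parent of $w_{i+1}$, and $w_t$ is the exit. Put $I_i=\cl(\{w_1,\dots,w_i\})$ for $0\le i<t$, and $I_t=U$. Let $G_i$ list $I_i\setminus I_{i-1}$ in the order of $U$. Form the sequence
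\[ U'=(w_1,G_1,w_2,G_2,\dots,w_t,G_t). \]
\item \textbf{Sweep.} Go through $U'$ in order. At node $v$, let $H$ be the set of nodes kept so far and $\Lambda$ the set of nodes after $v$. Keep $v$ if $f(H,\Lambda)\le k$, and drop it otherwise. At the end, let $U$ be the sequence of kept nodes and increase $k$ by one.
\end{enumerate}
\smallskip\hrule
\end{table}

\subsection{Implementation Details}

Put $K=k+2$. All the linear algebra takes place in \emph{monotone processes}. A process starts with no rows and a linearly ordered set of \emph{live} columns of $A$. An operation inserts a row of $A$ or deletes a live column. The matrix on the inserted rows and the live columns has rank at most $K$ at all times.

We use one kind of query, which Section~\ref{sec:acc} implements. Given a combination $g$ of $O(K)$ inserted rows and an interval of columns, \textsc{Last} returns the last live column of the interval where $g$ is nonzero, if there is one.

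A live column is a \emph{pivot} if it is the last nonzero position of some vector in the row space. By the echelon form, the set $\Pi$ of pivots is a column basis.

\begin{lemma}\label{lem:ech}
One can maintain $\Pi$, a row basis $B$ and $A[B,\Pi]^{-1}$ with $\Ot(K^2)$ time and at most one query per operation. A pivot remains a pivot until it is deleted. If a vector $c$ vanishes on $\Pi$ and its last nonzero position is $y$, then the sum of $c$ and any vector of the row space is nonzero at $y$ or later.
\end{lemma}
\begin{IEEEproof}
A vector that witnesses a pivot still does so after an insertion or after the deletion of another column. This proves the second claim. The third holds because the last position of a nonzero vector of the row space lies in $\Pi$, and so differs from $y$.

To insert a row, subtract from it the combination of $B$ that agrees with it on $\Pi$. If the remainder is nonzero, add the row to $B$ and the last position of the remainder to $\Pi$.

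Deleting a column outside $\Pi$ changes nothing. To delete $y\in\Pi$, take the combination $g$ of $B$ that is $1$ at $y$ and $0$ on $\Pi-y$. If $g$ is nonzero on the remaining columns, its last position among them replaces $y$. Otherwise remove $y$, and remove from $B$ a row with a nonzero coefficient in $g$. In each case the inverse is updated by one elimination step in time $O(K^2)$.
\end{IEEEproof}

\emph{Preparation.} Before the search, run a process on the columns $U\cup D_0$. Insert the rows $S_0$. Then, for $j=1,\dots,p$, delete column $u_j$ and insert row $u_j$. Let $\Pi_j$ be the pivot set after step $j$, so that
\begin{equation}\label{eq:piv}
\Pi_{j-1}\subseteq\Pi_j+u_j .
\end{equation}
Inserting row $u_j$ raises the rank from $k-1$ to $k$, so this row enters $B$. Store its column $\alpha_j$ of the inverse. The earlier rows are spanned by $B-u_j$ on the live columns. Hence, for $\rho\in\Sigma_j$, the product of $\rho|_{\Pi_j}$ with $\alpha_j$ is the coefficient of $a_{u_j}$ in $\rho$.

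This process also gives $X_0$ and $Y_0$. We keep it for the exit tests: $x$ is an exit exactly when inserting row $x$ now raises the rank.

\emph{Closure.} To scan $x$ we call \textsc{Absorb}$(a_x)$ and add $x$ to $R$ afterwards. The procedure is recursive.
\begin{quote}
\textsc{Absorb}$(b)$: while $\dep(b)\not\subseteq I$, take the last node $u$ of $\dep(b)\setminus I$, call \textsc{Absorb}$(e_u)$, and add $u$ to $I$.
\end{quote}
By Lemma~\ref{lem:chain}(a), the call for $e_u$ involves only nodes before $u$. So each node of $U$ gets at most one call in a search, and \textsc{Absorb}$(a_x)$ ends with $I=\cl(R+x)$. At every moment $\Sigma(I)$ contains $e_u$ for $u\in I$ and $a_v$ for $v\in R$. Thus $(R\cup I,U\setminus I)$ is always tight.

\emph{Pruning.} The search has its own process. Its rows are $S_0\cup R\cup I$, inserted one at a time. Its live columns are $W$ followed by $Z=(U\setminus I)\cup D_0$. When $u$ enters $I$, we delete column $u$ and insert row $u$. After each operation, as long as some $w\in W$ is a pivot, we move $w$ to the queue and delete its column.

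For such a $w$, some combination of the current rows vanishes on $Z$ and is nonzero at $w$. This stays true as rows are added and $Z$ shrinks. So $w$ satisfies \eqref{eq:prune} at the end of the current scan, or at the end of the insertion of $S_0$. At that time all pivots lie in $Z$, so no node left in $W$ satisfies \eqref{eq:prune}. We have therefore implemented \textsc{Prune}.

There are at most $k$ pivots in $Z$, and an operation creates at most one pivot. Hence the rank never exceeds $k+1$. We make row $x$ available to \textsc{Last} from the start of its scan, although the structure of Lemma~\ref{lem:ech} receives it only at the end. With this extra row the rank is at most $K$.

It remains to find the nodes $u$ in \textsc{Absorb} without computing the sets $\dep(b)$.

\begin{lemma}\label{lem:absorb}
All calls of \textsc{Absorb} in one search can be carried out in time $\Ot(nK^2)$ with $O(|V|)$ queries.
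\end{lemma}
\begin{IEEEproof}
A call with argument $b$ stores a position $l$, a value for each column of $\Pi_l$, and a combination $g$ of at most $2K$ vectors $a_v$ with $v\in S_0\cup R\cup I$. It maintains the following invariant.
\begin{quote}
Some $\rho\in\Sigma_l$ has the stored values on $\Pi_l$ and agrees with $b-g$ on $Z$.
\end{quote}
The invariant survives when $I$ grows. Since $\Sigma(I)$ contains $g$ and all $e_u$ with $u\in I$, it implies
\begin{equation}\label{eq:rho}
b-\rho\in\Sigma(I),\qquad \dep(b)\setminus I=\dep(\rho)\setminus I\subseteq U_{\le l}.
\end{equation}
The call begins with a test and then makes visits. It repeats the test after each visit that made a recursive call.

\emph{Test.} Let $B$ and $\Pi\subseteq Z$ belong to the search process. Its row space, restricted to $Z$, is $\Sigma(I)|_Z$. Compute the combination $g^*$ of $B$ that agrees with $b$ on $\Pi$. Find the last $y\in Z$ where $b-g^*$ is nonzero. This takes one query if $b=a_x$. If $b=e_u$, it takes one query on each side of $u$ and one evaluation at $u$. If there is no such $y$, then $b\in\Sigma(I)$ and the call returns.

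Otherwise put $l^*=j-1$ if $y=u_j$, and $l^*=p$ if $y\in D_0$. If this is the first test, or if $l^*<l$, set $l=l^*$ and $g=g^*$. In that case let $\rho$ be $b-g^*$ on $Z$ and zero on $I$, and store its values on $\Pi_l$. If $y=u_j$, then $\rho$ is a combination of $e_{u_1},\dots,e_{u_j}$ and lies in $\Sigma_{j-1}$. If $y\in D_0$, then $\rho\in b+\Sigma(I)\subseteq\Sigma_p$. So the invariant holds.

After the test we have $l\le l^*$, and so $y\in U_{>l}\cup D_0$. By the last claim of Lemma~\ref{lem:ech},
\begin{equation}\label{eq:nv}
\text{no vector of }b+\Sigma(I)\text{ vanishes on }U_{>l}\cup D_0 .
\end{equation}
This remains true as $l$ decreases, until $I$ changes. Hence it holds at the start of every visit. In particular $b\notin\Sigma(I)$ then, and $l\ge1$ by \eqref{eq:rho}.

\emph{Visit to $l$.} Use $\alpha_l$ to compute the coefficient $\lambda$ of $a_{u_l}$ in $\rho$. If $\lambda\ne0$ and $u_l\notin I$, then $u_l$ is the last node of $\dep(b)\setminus I$ by \eqref{eq:rho}. In that case call \textsc{Absorb}$(e_{u_l})$ and add $u_l$ to $I$.

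Now $\lambda=0$ or $u_l\in I$. Add $\lambda a_{u_l}$ to $g$ and subtract it from the stored values. The new $\rho$ lies in $\Sigma_{l-1}$. By \eqref{eq:piv}, the only value on $\Pi_{l-1}$ that can be missing is the one at $u_l$. If $u_l\in Z$, evaluate $b-g$ there. If $u_l\in I$, take the value $0$, which is allowed because $e_{u_l}$ lies in $\Sigma_{l-1}$ and vanishes on $Z$ and on $\Pi_l$. Decrease $l$ by one. If $g$ now has more than $2K$ terms, replace it by the combination of $B$ that agrees with it on $\Pi$, and hence on $Z$.

\emph{Cost.} There are $O(|V|)$ tests, each costing $\Ot(K^2)$. Shortening $g$ costs $\Ot(K^2)$ and happens at most once in $K$ visits of a call. So a visit costs $\Ot(K)$ amortized, apart from its recursive call. It suffices to show that each position $l$ is visited at most $k$ times in the whole search.

Let $E_l$ be the restriction of $\Sigma(I\cap U_{\le l})$ to the columns $U_{>l}\cup D_0$. This space grows with $I$, and its dimension is at most $f(U_{\le l},U_{>l})=k$. Consider a visit to $l$ and the vector $\rho$ at its start. By \eqref{eq:rho} and \eqref{eq:nv}, the restriction of $\rho$ is not in $E_l$ at that time. When the visiting call returns, $b\in\Sigma(I)$, and so
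\[
\rho\in\Sigma(I)\cap\Sigma_l=\Sigma(I\cap U_{\le l}).
\]
Thus $E_l$ has grown between the visit and the return.

No other visit to $l$ starts in this period. The call itself only moves to smaller positions. The calls nested in it have arguments $e_{u_j}$ with $j\le l$, and such a call visits only positions below $j$, by \eqref{eq:nv} applied to the vector $e_{u_j}$. Each visit to $l$ therefore accounts for its own increase of $\dim E_l$, and there are at most $k$ of them.
\end{IEEEproof}

\emph{Reordering and sweep.} To get the sets $I_i$, run the search procedure afresh with $W=\emptyset$, scanning $w_1,\dots,w_{t-1}$ in turn. The sweep is one more process, with columns $U'\cup D_0$ and initial rows $S_0$. At node $v$ it deletes column $v$, reads the rank, and inserts row $v$ if $v$ is kept. Lemma~\ref{lem:sweep} will show that its rank is at most $k+1$.

\subsection{Accelerating the Queries}\label{sec:acc}

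A long row can stay in a basis through many queries, so we cannot afford to read it each time. The next lemma avoids this.

\begin{lemma}\label{lem:last}
In a monotone process, \textsc{Last} can be answered deterministically in time $\Ot(K^2)$, with total time $\Ot(mK+nK^2)$ for all operations. With randomization, the total for all operations is $\Ot(m+n)$. In that case any fixed sequence of polynomially many queries is answered correctly with probability at least $1-n^{-c}$, for any chosen constant $c$.
\end{lemma}
\begin{IEEEproof}
Build a balanced binary tree of column intervals. For an interval $J$ of the tree, consider the matrix on the inserted rows and the live columns of $J$. Keep a row basis $B_J$ and a column basis $\Pi_J$ of it. Both have at most $K$ elements. A combination of inserted rows vanishes on the live columns of $J$ if and only if it vanishes on $\Pi_J$. This is tested in time $\Ot(K^2)$, and $O(\log n)$ such tests answer a query.

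Let $\Gamma_J$ be the union of the column bases of the children of $J$. For a leaf, $\Gamma_J$ consists of its column while that is live. Then $\Gamma_J$ spans the live columns of $J$ and has at most $2K$ elements. We keep $\Pi_J\subseteq\Gamma_J$, and we store $A[B_J,\Pi_J]^{-1}$ and the tableau
\[
\Theta_J=A[B_J,\Pi_J]^{-1}A[B_J,\Gamma_J].
\]
Children are updated before their parent. When a column enters $\Gamma_J$, we first compute its tableau column, in time $\Ot(K^2)$.

Inserting row $x$ affects only the intervals $J$ in which $x$ has $s_J\ge1$ live nonzero entries. For each of them compute $A[x,\Gamma_J]-A[x,\Pi_J]\Theta_J$, in time $\Ot(Ks_J)$. If this is zero, then $B_J$ spans $x$ on all live columns of $J$, because $\Gamma_J$ already spans the columns of the enlarged matrix. Otherwise add $x$ to $B_J$ and a nonzero position to $\Pi_J$.

Deleting column $y$ affects the $O(\log n)$ intervals containing it. If $y\notin\Pi_J$, we only remove its tableau column, if present. Suppose $y\in\Pi_J$. If the tableau row of $y$ is nonzero at another column of $\Gamma_J$, that column replaces $y$ in $\Pi_J$. Otherwise the corresponding combination of $B_J$ vanishes on the remaining live columns of $J$. Then remove $y$ from $\Pi_J$, and remove from $B_J$ a row with a nonzero coefficient in this combination. Each change of the bases costs $\Ot(K^2)$.

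A column leaves $\Pi_J$ or $\Gamma_J$ only when it is deleted, so it enters each of them at most once. Hence $J$ has $O(|J|)$ steps of cost $\Ot(K^2)$, which sums to $\Ot(nK^2)$ over the tree. The terms $\Ot(Ks_J)$ sum to $\Ot((m+n)K)$, since each entry of $A$ lies in $O(\log n)$ intervals.

For the randomized version, choose independent uniform $\xi_y\in\{0,1\}$ for the columns. For each row $x$, keep the values $A[x,y]\xi_y$ of its live entries in a search tree with partial sums. Each entry is stored once and deleted at most once. For a combination $g$ of $O(K)$ rows, the sum of $g(y)\xi_y$ over the live columns of an interval takes time $\Ot(K)$. If $g$ does not vanish on these columns, the sum is nonzero with probability at least $1/2$. Use $O(\log n)$ independent copies and binary search, and take a union bound.
\end{IEEEproof}

\section{Algorithm Analysis}\label{sec:an}

\subsection{Complexity Analysis}

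\begin{theorem}\label{thm:time}
Consider a linear deterministic relay network of any topology over a finite field, with $n$ nodes, $m$ edges and unicast capacity $C$. A minimum cut and a flow of value $C$ can be found deterministically in time
\[
\Ot(mC^2+nC^3).
\]
They can also be found by a randomized algorithm that never errs, in expected time
\[
\Ot(mC+nC^3).
\]
\end{theorem}
\begin{IEEEproof}
We use Theorem~\ref{thm:cor} below, whose proof does not depend on the implementation. There are at most $C+1$ iterations, and $K\le C+2$ in each. An iteration runs four monotone processes, for the preparation, the search, the reordering and the sweep. By Lemmas~\ref{lem:ech} and~\ref{lem:absorb}, it uses $\Ot(n)$ queries and $\Ot(nK^2)$ further time. By Lemma~\ref{lem:last}, it costs $\Ot(mC+nC^2)$ deterministically and $\Ot(m+nC^2)$ with randomization. The initial rank $f(\emptyset,\emptyset)\le C$ takes one more process; the structures need no advance bound on the rank. This proves the first bound.

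With exact answers the algorithm is deterministic, so its queries form a fixed sequence. The randomized run therefore coincides with the exact run with probability at least $1-n^{-c}$. Abort it if a step is undefined or if it exceeds the polynomial time bound valid for $C=n$. Otherwise check its output with two deterministic processes. The first verifies Definition~\ref{def:chain} for the final $U$ and $k$. The second verifies that the final state is a partition of $V$ with $f=k$. By Lemmas~\ref{lem:flow}--\ref{lem:chain}, these checks certify that $k=C$ and give an optimal flow and cut. After a correct run they cost $\Ot(mC+nC^2)$. After an abort or a failed check, run the deterministic algorithm. For large $c$, failures add $O(1)$ to the expected time.
\end{IEEEproof}

If $d$ is the largest degree of a transmitting node, then $m\le d|\mathcal V_x|$ and $n\le(d+1)|\mathcal V_x|$. So the deterministic bound is always $\Ot(d|\mathcal V_x|C^3)$. When $n=O(|\mathcal V_x|)$ it is $\Ot(|\mathcal V_x|C^3+d|\mathcal V_x|C^2)$. Up to logarithmic factors, this is the bound of \cite{sr} divided by $C$, and it needs no layers. The Las Vegas version saves a second factor $C$ in the edge term. For sparse networks with cycles and $C=n^{o(1)}$, the time is $n^{1+o(1)}$, against $O(n^\omega)$ randomized and $O(n^{5/2+\varepsilon})$ deterministic by matroid intersection. We do not improve those bounds when $C$ is close to $n$, or the bound of \cite{giz} when $C$ is close to the layer size.

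\subsection{Proof of Correctness}

\begin{theorem}\label{thm:cor}
Every iteration of the algorithm starts with a $k$-chain and $k\le C$. The algorithm stops with $k=C$, and it outputs a flow and a cut of value $C$.
\end{theorem}

We need two lemmas. In both, $U$ is a $k$-chain and the search has reached an exit. We use the notation of Table~\ref{tab}, and write $w_{\le i}$ for $\{w_1,\dots,w_i\}$ and similarly for other ranges.

\begin{lemma}\label{lem:path}
Every partition of $U'$ has $f\ge k+1$. For $0\le i<t$, the pair
\[
\sigma_i=\bigl(w_{\le i}\cup I_i,\;(U\setminus I_i)\cup w_{\ge i+2}\bigr)
\]
is tight.
\end{lemma}
\begin{IEEEproof}
Suppose a partition $\tau$ of $U'$ has $f\le k$. Then it is tight. If $w_1$ were a column of $\tau$, the meet of $\tau$ and $(\emptyset,U)$ would give $f(\emptyset,U+w_1)=k$. But $w_1$ was discovered by the first \textsc{Prune}. So $w_1$ is a row of $\tau$. The exit $w_t$ is a column by Lemma~\ref{lem:tight}. Hence some $w_i$ is a row while $w_{i+1}$ is a column.

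Let $\sigma$ be the state just before $w_i$ was scanned, and let $P=R\cup I$ be taken just after this scan. The pair $\tau\vee\sigma$ is tight and has $w_{i+1}$ as a column. Its rows contain $R$, so they contain $P$ by Lemma~\ref{lem:tight}. Its meet with $(P,U\setminus P)$ shows that $f(P,(U\setminus P)+w_{i+1})=k$. This contradicts the discovery of $w_{i+1}$.

For the second claim, take the state after the scan of $w_i$, or after the first \textsc{Prune} if $i=0$. Its rows contain $w_{\le i}\cup I_i$. Its columns contain $w_{\ge i+2}$, since these nodes are discovered later. Take its meet with the tight pair $(w_{\le i}\cup I_i,U\setminus I_i)$. Discarding surplus columns outside $U$ leaves $\sigma_i$, which is therefore tight.
\end{IEEEproof}

\begin{lemma}\label{lem:sweep}
The sweep produces a $(k+1)$-chain, and the rank in its process never exceeds $k+1$.
\end{lemma}
\begin{IEEEproof}
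Let $H$ be the set of kept nodes and $M$ the set of nodes not yet considered. We show that two statements hold throughout:
\begin{enumerate}
\item[(i)] $f(H,M)\le k+1$;
\item[(ii)] every partition of $H\cup M$ has $f\ge k+1$.
\end{enumerate}
Initially (ii) is Lemma~\ref{lem:path}, and (i) holds because $(\emptyset,U')$ is $\sigma_0$ with the column $w_1$ added.

Let $v$ be the next node, so that $M=\Lambda+v$. If $v$ is kept, then $f(H+v,\Lambda)\le k+1$ and $H\cup M$ does not change. Every $w_i$ is kept, because for $v=w_i$ the pair $(H,\Lambda)$ has the columns of $\sigma_{i-1}$ and a subset of its rows.

Now suppose $v=u_j\in G_i$ is dropped, so that
\begin{equation}\label{eq:drop}
f(H,\Lambda)\ge k+1.
\end{equation}
Statement (i) persists by monotonicity. We prove (ii) in three steps.

\emph{Step 1: a pair of rank at most $k-1$.} The pair $\delta=(U_{<j},U_{>j})$ has $f=k-1$. Its meet with $\sigma_{i-1}$ covers $U$, since $v$ is a column of $\sigma_{i-1}$. By \eqref{eq:sub}, the join
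\[
\delta'=\delta\vee\sigma_{i-1}=(w_{<i}\cup I_{i-1}\cup U_{<j},\;U_{>j}\setminus I_{i-1})
\]
has $f\le k-1$. If $i=t$, its columns are $\Lambda$ and its rows contain $H-w_t$, which contradicts \eqref{eq:drop}. So $i<t$.

The join $\delta'\vee\sigma_i$ covers $U$, since $v$ is a row of $\sigma_i$. By \eqref{eq:sub} again, $\delta''=\delta'\wedge\sigma_i$ has $f\le k-1$. Its rows are $w_{<i}\cup I_{i-1}\cup(G_i\cap U_{<j})$, and its columns are $(G_i\cap U_{>j})\cup(U\setminus I_i)\cup w_{\ge i+2}$. That is,
\[
\delta''=(P_0,\Lambda-w_{i+1}),
\]
where $P_0$ consists of all nodes before $v$ in $U'$, kept or dropped, except $w_i$.

\emph{Step 2: normalizing a violating partition.} Suppose a partition $(P,Q)$ of $H\cup\Lambda$ has $f\le k$. Its meet with $(H,\Lambda+v)$ is a partition of $H\cup M$, so it has $f\ge k+1$ by (ii). By (i) and \eqref{eq:sub}, the join has $f\le k$. The join is a partition of $H\cup\Lambda$, so we may assume $H\subseteq P$.

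Next, let $\gamma$ be the partition of $H\cup M$ whose columns are $w_{i+1}$ and all later nodes. It arises from $\sigma_i$ by deleting rows and adding the column $w_{i+1}$, so $f(\gamma)\le k+1$. Since $v$ is a row of $\gamma$, the join $(P,Q)\vee\gamma$ is a partition of $H\cup M$ and has $f\ge k+1$. So the meet has $f\le k$, and it is a partition of $H\cup\Lambda$. Replacing $(P,Q)$ by it, we may assume both $H\subseteq P$ and $w_{i+1}\in Q$.

\emph{Step 3: the contradiction.} The meet $(P,Q)\wedge\delta''$ is $(H-w_i,\Lambda)$, which has $f\ge k$ by \eqref{eq:drop}. Hence \eqref{eq:sub} gives
\[
f(P\cup P_0,\;Q-w_{i+1})\le k+(k-1)-k=k-1.
\]
Add $v$ to the columns of this pair. The result covers $U$ and has $f\le k$, so it is tight. Its rows contain $w_{\le i}$ and do not contain $v$. But $v\in I_i=\cl(w_{\le i})$, contrary to Lemma~\ref{lem:tight}. This proves (ii).

At the end of the sweep, the kept sequence contains $w_1$, and all its partitions have $f\ge k+1$. For each kept $v$, the pair formed by the kept nodes before $v$ and the kept nodes after $v$ has $f\le k$, by the sweep rule and monotonicity. Adding $v$ to either side raises $f$ by at most one. So this pair has $f=k$, and both resulting partitions have $f=k+1$. These are the conditions of Definition~\ref{def:chain} for $k+1$.
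\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cor}]
The empty sequence is a $k$-chain for $k=f(\emptyset,\emptyset)$. By Lemma~\ref{lem:sweep}, every later iteration also starts with a $k$-chain. Lemma~\ref{lem:chain}(c) gives a flow of value $k$, so $k\le C$ by Lemma~\ref{lem:flow}. Since $k$ increases, some search ends with an empty queue. Every node outside $U$ is then in $R$ or in $W$, so the state is a partition of $V$. It is tight, and Lemma~\ref{lem:cut} gives a cut of value at most $k$. Hence $k=C$, and both outputs are optimal.
\end{IEEEproof}

By Lemma~\ref{lem:flow}, the output flow is a time-invariant scheme of rate $C$ in which relays only forward single symbols. In a layered network it gives $C$ linearly independent paths within the time bounds of Theorem~\ref{thm:time}.

\section{Conclusions}\label{sec:con}

We have shown that the unicast capacity of a linear deterministic relay network of any topology, together with a minimum cut and an optimal forwarding scheme, can be found in deterministic time $\Ot(mC^2+nC^3)$ and in Las Vegas expected time $\Ot(mC+nC^3)$. For bounded capacity, cycles therefore cost at most polylogarithmic factors. The algorithm uses neither time expansion nor fast matrix multiplication. We leave open whether the term $nC^3$ can be lowered to $nC^{\omega-1}$, which would match randomized matroid intersection on sparse networks when $C$ is close to $n$.

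\end{document}
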